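# Near-Optimal Surprise-Bag Policies from a Demand Simulator: Deferred Assignment Through Random Miniatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who sells surprise bags can accept an order now and choose its contents at closing time. Feng, Lee, Lyu, and Zheng give reservation policies for this problem with the optimal competitive ratio against a clairvoyant. Their policies do not use deferred assignment and can earn about a third of what an online policy can earn. We give an approximation scheme for the online optimum under arbitrarily correlated demand, using only a conditional simulator. The benchmark is the best *safe* policy, one that can fill every bag even if its displays sell out. This is the unrestricted online optimum whenever sell-outs cannot be ruled out.

Without composition constraints, our policy earns a $1-\varepsilon$ fraction of the benchmark, with profit measured relative to discarding all stock. For fixed $\varepsilon$, its running time is polynomial in the number of products, the horizon, and the ratio of the highest price to the bag price. With composition constraints, we obtain an additive guarantee and an arbitrarily small violation per unit of stock. The main tool is a sampling theorem for agents coupled through a low-dimensional average. If each agent has boundedly many actions and changes state at boundedly many exogenous random times, a constant-size sample determines the optimal online value to any fixed accuracy, whatever the horizon.

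## 1. Introduction

Surplus-food platforms let a store sell discounted bags whose contents are revealed at pickup. The store can take an order at noon, keep selling through its regular channel, and fill the order from whatever is left.

Feng, Lee, Lyu, and Zheng, henceforth FLLZ, model this as online inventory routing with arbitrarily correlated demand. Under a profitability assumption, they prove that reserving inventory in advance earns $1/(2+\kappa)$ of the clairvoyant profit, where $\kappa\in[0,1]$ is the waste cost divided by the bag price. No online policy has a better worst-case ratio. They also give conditions under which deferring the assignment is strictly profitable, and measure the gain by exact dynamic programming for three products.

These results leave open how to collect that gain. Both FLLZ policies tie each accepted bag to a specific unit. A policy that defers must decide in every period which products to display, while keeping enough stock in total to honor its commitments. Its state consists of the whole inventory vector and the whole demand history. We therefore ask:

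*Can a retailer efficiently obtain nearly all the profit of the best deferred-assignment policy, with no independence or Markov assumption on demand?*

Simulation gives approximation schemes under general correlations for optimal stopping [Chen and Goldberg, 2018], for a bounded number of stops [Chen, 2021], and for problems with a suitable convex relaxation [Cetin et al., 2025; Zhang and Jaillet, 2025]. Our problem has unboundedly many decisions and is not convex. A display is chosen before demand is seen, and the store cannot refuse a sale from it. One large display can therefore change the value of every other product.

### 1.1. Our Contributions

**An approximation scheme for deferred assignment.** Let $V^*$ be the expected profit of the best safe online policy, $Q$ the total stock, and $w$ the waste cost. Without composition constraints, our policy satisfies

$$\mathbb E[\mathrm{Profit}]+wQ\ \ge\ (1-\varepsilon)(V^*+wQ)$$

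(Corollary 1). For fixed $\varepsilon$, it runs in time polynomial in the number of products, the horizon, and the price ratio. Inventories and displays may have any size, and every accepted bag is filled on every path. Theorem 2 allows any number of composition constraints, with additive errors. On some instances, our policy beats every immediate-assignment policy by a factor approaching $2+\kappa$, the largest factor that the FLLZ guarantee permits (Section 5).

**Random miniatures.** The policy solves a miniature of the store, made of the large products and a constant number of sampled small ones. The large products follow this solution. Each small product then places itself in a fresh random miniature that tracks the first.

The danger is that the first solution may exploit accidents of its sample. We prove that it cannot gain much by doing so, with a sample size independent of the horizon (Theorem 1). This is an online counterpart of the sampling theorem for dense constraint satisfaction [Alon et al., 2003]. The difficulty is that different agents act on different information, at their own unpredictable times. We handle it with a weak regularity partition that is refined as information arrives.

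**Few periods matter for each product.** The sampling theorem requires each product to change state boundedly many times. We show that almost all selling opportunities can be discarded, by a rule that does not depend on the policy. A skipped sale can usually be made later, and keeping that unit on display uses no more capacity than having sold it.

**Scope.** The exponent of the running time grows extremely fast as $\varepsilon$ decreases, so the result establishes approximability and is not a practical algorithm. Further related work appears in Section EC.1.

## 2. Preliminaries

We use the FLLZ model. There are $N$ products and $T$ periods. Product $i$ starts with $q_i\ge1$ units, and $Q\triangleq\sum_iq_i$. A regular sale earns $r_i$, a one-unit bag earns $s>0$, and a discarded unit costs $w$, with $r_i>s\ge w\ge0$. Put $\kappa\triangleq w/s$ and $\rho\triangleq\max_ir_i/s$.

The integer demands $d_{i,t}$, together with any side signals, form an arbitrary process on a finite probability space. They are observed at the end of each period. Let $S_{i,t}$ and $B_t$ be the cumulative regular sales and accepted bags. Before period $t$, the retailer accepts at most $Y$ more bags and displays $x_{i,t}\le\min\{X_{i,t},\,q_i-S_{i,t-1}\}$ units. Of these, $\min\{x_{i,t},d_{i,t}\}$ sell.

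At closing, it chooses integers $0\le z_i\le q_i-S_{i,T}$ with $\sum_iz_i=B_T$ and discards the rest. The composition constraints are

$$\sum\nolimits_ia_{i,\ell}\,\mathbb E[z_i]\le b_\ell,\qquad \ell\in[L],\tag{1}$$

where expectations include the policy's randomization. We allow $b_\ell<0$.

The caps $X_{i,t}$ may be known functions of the past. The retailer may also know, from the past, a bound $M_t\in\{0,\dots,Q\}$ on $\sum_i\min\{d_{i,t},X_{i,t},q_i\}$. The choice $M_t=Q$ is always valid.

**Definition 1 (Safe policy).** A policy is *safe* if, surely and for every $t$,

$$B_t+\sum\nolimits_iS_{i,t-1}+\min\Big\{M_t,\sum\nolimits_ix_{i,t}\Big\}\le Q.\tag{2}$$

We write $V^*$ for the largest expected profit of a safe online policy satisfying (1), and assume that such a policy exists.

Safe policies can always fill their bags. Conversely, suppose that after every history, every display $x$ sells $\min\{M_t,\sum_ix_i\}$ units with positive probability. Then every feasible policy is safe, so $V^*$ is the deferred-assignment optimum of FLLZ. This covers:

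- any demand law with full support, however correlated;
- demands that are conditionally independent across products, with each cap lowered to the known maximum demand;
- at most one customer per period, who may want any product, with $M_t=1$.

A *simulator* takes a history and returns an independent continuation drawn from the conditional law. We count simulator calls and arithmetic operations.

Safety cannot be avoided with this kind of access. Any finite list of simulator answers remains possible after the demand law is mixed with a full-support law. Under that mixture, an unsafe decision leaves a bag unfilled with positive probability.

We treat the bag channel as product $0$, with $q_0=Q$, $d_{0,t}=\min\{Y,Q\}$, $S_{0,t}=B_t$, and $x_{0,t}=B_t-B_{t-1}$. In sales calculations, we truncate $d_{i,t}$ at $\min\{X_{i,t},q_i\}$ for $i\ge1$. Define

$$\bar r_i\triangleq r_i+w,\qquad \bar r_0\triangleq s+w,\qquad \chi_i\triangleq\min\Big\{q_i,\sum\nolimits_td_{i,t}\Big\},$$

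$$\mathrm{Rev}\triangleq\sum\nolimits_{i\ge0}\bar r_iS_{i,T}=\mathrm{Profit}+wQ,\qquad W\triangleq\bar r_0Q+\sum\nolimits_{i\ge1}\bar r_i\,\mathbb E[\chi_i].$$

Every safe policy has $0\le\mathbb E[\mathrm{Rev}]\le W$.

## 3. The Miniature Policy

We first study an abstract problem. Section 4 reduces the store to it.

**Definition 2 (Population problem).** Fix integers $A,H,D$. A scenario $\omega$ is drawn from a finite space and revealed along a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, completely by time $T$. Write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$. There are finitely many agents $j$, with positive weights $\alpha_j$ summing to one.

(a) In period $t$, a controller who knows $\mathcal F_{t-1}$ chooses an action in $[A]$ for each agent.

(b) Each agent is *hit* in at most $H$ periods. Whether it is hit in period $t$ is determined by $\mathcal F_t$ and does not depend on actions. Its *record* is the list of its actions in past hit periods.

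(c) An agent with record $y$ and action $x$ has an $\mathcal F_{t-1}$-measurable feature $\phi_{j,t}(y,x)\in[-1,1]^D$. The *load* is $\Lambda_t\triangleq\sum_j\alpha_j\phi_{j,t}$.

(d) The objective is

$$\mathbb E\Big[\sum\nolimits_j\alpha_jU_j+\sum\nolimits_t\nu_t\Psi_t(\Lambda_t)\Big].$$

Here $U_j$ is a function of the agent's final record, $\Psi_t$ is $1$-Lipschitz in $\ell_1$, and $\nu_t\ge0$ satisfies $\mathbb E\sum_t\nu_t\le1$. All three may depend on the whole scenario.

Let OPT denote the optimal value. No concavity is required of $\Psi_t$. For running times, let $\bar U\ge2$ bound $|U_j|$, $\nu_t$, and $|\Psi_t|$, and count each evaluation of the problem data as one operation.

### 3.1. Planning for a Few Agents

A group of agents can be viewed as one agent, whose actions are tuples and who is hit whenever a member is. Consider one agent with terminal payoff $U(y)$ and running payoffs $P_t(y,x)$.

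Count period $T$ as a hit, and let $0=\tau_0<\tau_1<\cdots$ be the hit times. Write $yx$ for the record $y$ extended by $x$. For $y\in[A]^k$, set $v_k(y)=U(y)$ if $\tau_k=T$. Otherwise set

$$\begin{aligned}v_k(y)&=\mathbb E\Big[\sum\nolimits_{\tau_k<t\le\tau_{k+1}}\max_xG_t(y,x)\ \Big|\ \mathcal F_{\tau_k}\Big],\\ G_t(y,x)&=\mathbb E_{t-1}\big[P_t(y,x)+\mathbf 1\{\tau_{k+1}=t\}\,v_{k+1}(yx)\big].\end{aligned}\tag{3}$$

**Lemma 1 (Bounded-depth planning).** *The optimal value is $\mathbb E[v_0]$. If there are at most $H$ hits and all payoffs are bounded by $\bar U$, a policy within $\varepsilon$ of optimal can be run from a simulator in time $(TA\bar U/\varepsilon)^{O(H^2)}$.*

*Proof.* Take any policy, with actions $x_t$ and record $y_k$ after $k$ hits. The event $\{\tau_k<t\le\tau_{k+1}\}$ belongs to $\mathcal F_{t-1}$. Hence, with both expectations restricted to $\{\tau_k<T\}$,

$$\mathbb E\Big[\sum\nolimits_{\tau_k<t\le\tau_{k+1}}P_t(y_k,x_t)+v_{k+1}(y_{k+1})\Big]=\mathbb E\sum\nolimits_{\tau_k<t\le\tau_{k+1}}G_t(y_k,x_t).$$

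Summing over $k$ shows that the policy earns $\mathbb E[v_0]$ minus the expected sum of its gaps $\max_xG_t(y_k,x)-G_t(y_k,x_t)$. Maximizing $G_t$ is therefore optimal. The same argument started at $\tau_k$ identifies $v_k$ as the optimal continuation value, so $|v_k|\le(T+1)\bar U$.

Suppose $v_{k+1}$ can be estimated at any history with mean absolute error $\gamma$. Replace both expectations in (3) by averages over $n$ continuations. This estimates $v_k$ with error at most $TA\gamma+O(T^2A\bar U/\sqrt n)$. The recursion has at most $H+1$ levels. It therefore estimates each $G_t(y,x)$ to error $\varepsilon/(2TA)$ in the stated time, and maximizing the estimates loses at most $\varepsilon$. □

### 3.2. Implementing the Plan

Fix a threshold $\eta$ and a sample size $K$. An agent is *heavy* if $\alpha_j>\eta$, and *light* otherwise. Let $\bar\alpha$ be the total light weight, and let $\mathcal L$ be the distribution that selects light agent $j$ with probability $\alpha_j/\bar\alpha$. If there are no light agents, Lemma 1 applies directly.

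For $\theta\sim\mathcal L^K$, the *miniature* on $\theta$ consists of the heavy agents with their own weights, together with separately controlled copies of $\theta_1,\dots,\theta_K$, each of weight $\bar\alpha/K$. It faces the real scenario, with the same $\nu_t$ and $\Psi_t$. Denote its optimal value by $\mathrm{OPT}(\theta)$.

**Algorithm 1: Miniature policy.**

1. Draw $\theta\sim\mathcal L^K$ and control its miniature by Lemma 1. Call this the *leader*. Let $\hat\Lambda_t$ be the load contributed by its $K$ copies.
2. Each heavy agent takes the action chosen for it by the leader.
3. Each light agent $j$ independently forms a tuple $\theta'$, with $j$ in a uniformly random position and independent draws from $\mathcal L$ elsewhere. Copies of these $K$ agents are controlled by Lemma 1 for the *follower objective*
$$\mathbb E\Big[\frac{\bar\alpha}K\sum\nolimits_aU_{\theta'_a}-\sum\nolimits_t\nu_t\Big\|\frac{\bar\alpha}K\sum\nolimits_a\phi_{\theta'_a,t}-\hat\Lambda_t\Big\|_1\Big].\tag{4}$$
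The solver is not told which position holds $j$. Agent $j$ takes the actions of the copy in that position.

A follower simulates future targets by drawing a continuation of the scenario and running the leader along it, starting from the leader's current record.

### 3.3. Performance

For any array of prices $\mu_t(\omega)\in[-1,1]^D$, define

$$g_j(\mu)\triangleq\max\ \mathbb E\Big[U_j-\sum\nolimits_t\nu_t\langle\mu_t,\phi_{j,t}\rangle\Big],$$

where the maximum is over online policies for agent $j$ alone. The next lemma says that no choice of prices favors a random sample by much.

**Lemma 2 (Uniform sampling bound).** *There is $K_0=K_0(\varepsilon,A,H,D)$ such that, for every population problem and every $K\ge K_0$,*

$$\mathbb E_{\theta\sim\mathcal L^K}[\mathrm{Dev}(\theta)]\le\varepsilon,\qquad \mathrm{Dev}(\theta)\triangleq\sup_\mu\Big\{\frac1K\sum\nolimits_ag_{\theta_a}(\mu)-\mathbb E_{j\sim\mathcal L}\,g_j(\mu)\Big\}.$$

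*Proof sketch.* After symmetrization, the prices depend on a random sign vector. By backward induction on the number of hits, we show that the agents' values depend on this vector, approximately, through one common statistic with boundedly many values.

Only boundedly many periods hit a large fraction of the agents. These are handled with simulated continuations shared by all agents. In the other periods, we occasionally select a hit agent and refine a partition of the sign vectors according to its continuation value. An entropy argument shows that few refinements serve almost all agents. Section EC.2 gives the full proof. □

**Theorem 1 (Miniatures determine the online optimum).** *For all $\varepsilon>0$ and $A,H,D$, there are $K,\eta,c$ such that, for every population problem with these parameters,*

$$\big|\mathbb E[\mathrm{OPT}(\theta)]-\mathrm{OPT}\big|\le\varepsilon.$$

*Moreover, Algorithm 1 earns at least $\mathrm{OPT}-\varepsilon$ in expectation and uses $(T\bar U)^c$ operations and simulator calls per agent.*

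*Proof.* Put $\gamma=\varepsilon/6$ and run Lemma 1 with tolerance $\gamma$. Choose $K$ and $\eta$ so that $D/\sqrt K\le\gamma$, $D\sqrt\eta\le\gamma$, and $K\ge K_0(\gamma,A,H,D)$. Each group has at most $K+1/\eta$ members, which gives the running time.

*The miniature is not much worse.* Fix a deterministic optimal policy for the population, and give each copy the actions of its original. The sampled payoffs are unbiased. For each $(\omega,t)$, the load has expected $\ell_1$ error at most $D/\sqrt K$. Hence

$$\mathbb E[\mathrm{OPT}(\theta)]\ge\mathrm{OPT}-\gamma.\tag{5}$$

*The population can track the leader.* For the analysis, add the leader's random seeds to the scenario, each revealed just before it is used. These seeds can be taken finite and independent of $\theta$ and $\omega$. The follower's recursion (3) depends on past seeds only through the leader's actions, so its optimal value is unchanged.

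Fix $\theta$, and let $u(\theta)$ be the expected value of $\frac{\bar\alpha}K\sum_aU_{\theta_a}$ under the leader. For a profile $\pi$ of randomized single-agent policies for the light agents, put

$$J(\pi,\mu)=\mathbb E\Big[\sum_{j\text{ light}}\alpha_jU_j-\sum_t\nu_t\Big\langle\mu_t,\sum_{j\text{ light}}\alpha_j\phi_{j,t}-\hat\Lambda_t\Big\rangle\Big].$$

For every $\mu$,

$$\max_\pi J(\pi,\mu)\ge\frac{\bar\alpha}K\sum_ag_{\theta_a}(\mu)+\mathbb E\sum_t\nu_t\langle\mu_t,\hat\Lambda_t\rangle-\bar\alpha\,\mathrm{Dev}(\theta)\ge u(\theta)-\bar\alpha\,\mathrm{Dev}(\theta).$$

The second inequality evaluates each $g_{\theta_a}$ at the policy that the leader uses for that copy.

The function $J$ is affine in each argument on a product of polytopes. By the minimax theorem, some $\pi^\theta$ satisfies $\min_\mu J(\pi^\theta,\mu)\ge u(\theta)-\bar\alpha\,\mathrm{Dev}(\theta)$. This minimum equals

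$$\mathbb E\Big[\sum\nolimits_{j\text{ light}}\alpha_jU_j-\sum\nolimits_t\nu_t\|\bar\Lambda_t-\hat\Lambda_t\|_1\Big],$$

where $\bar\Lambda_t$ is the mean light load under $\pi^\theta$ given the scenario.

Now draw $\theta'\sim\mathcal L^K$ and let its copies follow $\pi^\theta$ independently. Given the scenario, their load is within $D/\sqrt K$ of $\bar\Lambda_t$ in expectation. Allowing for the solver's tolerance, the value achieved in (4), averaged over $\theta'$, is at least

$$u(\theta)-\bar\alpha\,\mathrm{Dev}(\theta)-2\gamma.\tag{6}$$

*The real agents inherit this value.* If $j\sim\mathcal L$, its tuple has law $\mathcal L^K$, and its position is uniform and independent of the tuple. Condition on $\theta$ and the scenario. The real light agents then have the same mean total payoff and mean load as a random follower group. They act independently, so their load deviates from its mean by at most $D(\sum_{j\text{ light}}\alpha_j^2)^{1/2}\le\gamma$ in expectation.

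By Jensen's inequality and (6), given $\theta$,

$$\mathbb E\Big[\sum_{j\text{ light}}\alpha_jU_j-\sum_t\nu_t\Big\|\sum_{j\text{ light}}\alpha_j\phi_{j,t}-\hat\Lambda_t\Big\|_1\Big]\ge u(\theta)-\bar\alpha\,\mathrm{Dev}(\theta)-3\gamma.$$

The heavy agents copy the leader, and $\Psi_t$ is $1$-Lipschitz. By Lemma 2, Algorithm 1 thus earns at least the leader's expected value minus $4\gamma$, which is at least $\mathbb E[\mathrm{OPT}(\theta)]-5\gamma$. It also earns at most OPT. Together with (5), this proves both claims. □

## 4. Approximating the Optimal Online Policy

### 4.1. Block Plans

We convert the store into a population problem by rounding demand to blocks and discarding most periods. Fix $\delta\in(0,1/4]$ and set

$$m\triangleq\lceil\delta^{-4}\rceil,\qquad J_0\triangleq\lceil m^3/\delta\rceil,\qquad H_0\triangleq\lceil m^2J_0/\delta\rceil.$$

The construction applies to each product $i\in\{0,\dots,N\}$.

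**Rounding.** The block size is $\Delta_i\triangleq\lceil q_i/m\rceil$. Let $\tilde d_{i,t}$ be an independent unbiased rounding of $d_{i,t}$ to an adjacent multiple of $\Delta_i$. A period with $\tilde d_{i,t}>0$ is a *demand period* of $i$. It is *late* if it is among the last $2m$ demand periods of $i$.

**Thinning.** Before period $t$, simulate $\lceil T\rho\rceil$ continuations of the rounded demand. Consider those in which $t$ is a demand period of $i$. *Keep* period $t$ for product $i$ if there are fewer than $J_0$ of them, or if $t$ is late in one of the first $J_0$. Product $i$ is *active* in $t$ if the period is kept and fewer than $H_0$ of its earlier demand periods were kept.

**Plans.** A *block plan* chooses online exposures $\tilde x_{i,t}\in\Delta_i\mathbb N$, which must be zero in inactive periods. Its cumulative *virtual sales* $\tilde S_{i,t}$ increase by $\min\{\tilde x_{i,t},\tilde d_{i,t}\}$, subject to

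$$\tilde S_{i,t-1}+\tilde x_{i,t}\le(1+\delta)q_i.\tag{7}$$

In a final period $T+1$, it chooses $\tilde z_i\in\Delta_i\mathbb N$ with $\tilde z_i\le(q_i-\tilde S_{i,T})^+$ for each $i\ge1$. Its revenue is $\widetilde{\mathrm{Rev}}\triangleq\sum_{i\ge0}\bar r_i\tilde S_{i,T}$.

Products interact only through a penalty. With $c_i\triangleq\bar r_i/W+1/Q$, define

$$O_t\triangleq\sum_{i\ge0}\tilde S_{i,t-1}+\tilde x_{0,t}+\min\Big\{M_t,\sum_{i\ge1}\tilde x_{i,t}\Big\},\qquad o_t\triangleq\min\Big\{1,\frac{(O_t/Q-1-2\delta)^+}{\delta}\Big\},$$

$$\hat\nu_t\triangleq\sum_{i\ge0}c_iq_i\,\mathbf 1\{i\text{ active in }t,\ \tilde d_{i,t}>0\},\qquad \mathrm{Pen}\triangleq\sum_{t\le T}\hat\nu_to_t+\frac{|\sum_{i\ge1}\tilde z_i-\tilde S_{0,T}|}{Q}.$$

Let $\pi_i$ be the probability that $i$ has a demand period. Then $\pi_i\le\mathbb E[\chi_i]/\Delta_i\le m\,\mathbb E[\chi_i]/q_i$. Consequently,

$$\sum_ic_i\mathbb E[\chi_i]\le3,\qquad\sum_ic_iq_i\le4\rho,\qquad\sum_ic_iq_i\pi_i\le3m,\qquad\mathbb E\sum_t\hat\nu_t\le3mH_0.\tag{8}$$

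**Proposition 1 (Policies and plans).** *There is an absolute constant $C_0$ with the following properties.*

*(a) For every safe policy, there is a block plan with*
$$\mathbb E[\widetilde{\mathrm{Rev}}]\ge\mathbb E[\mathrm{Rev}]-C_0\delta W,\qquad\mathbb E\|\tilde z-z\|_1\le C_0\delta Q,\qquad\mathbb E[\mathrm{Pen}]\le C_0\delta.$$

*(b) Every block plan can be converted online, with $O(NT)$ extra operations, into a safe policy with*
$$\mathbb E[\mathrm{Rev}]\ge\mathbb E[\widetilde{\mathrm{Rev}}]-C_0(\delta+\mathbb E[\mathrm{Pen}])W,\qquad\mathbb E\|z-\tilde z\|_1\le C_0(\delta+\mathbb E[\mathrm{Pen}])Q.$$

*Proof sketch.* Rounding errors form martingales that are small on every demand path. For (a), we round displays so that sales stay just ahead of the given policy. A sale missed in a discarded period is offered again in the kept periods. For (b), we offer nothing in overloaded periods and give up the first $\lfloor5\delta Q\rfloor$ bags. Section EC.3 gives the full proof. □

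### 4.2. Approximation Guarantee

**Theorem 2 (Approximation scheme).** *For every $\varepsilon\in(0,1)$, there are a constant $c(\varepsilon)$ and a randomized online algorithm that uses $\mathrm{poly}(N,L+1)\,(2T\rho)^{c(\varepsilon)}$ operations and simulator calls. On every instance of Section 2, the algorithm is safe and satisfies*

$$\mathbb E[\mathrm{Profit}]\ge V^*-\varepsilon W,\qquad\sum\nolimits_ia_{i,\ell}\,\mathbb E[z_i]\le b_\ell+\varepsilon Q\max_i|a_{i,\ell}|\quad(\ell\in[L]).$$

*Proof.* We treat $W$ as known. Any number in $[W,2W]$ can replace it, at the cost of a factor two in $\varepsilon$. Since $\bar r_0Q\le W\le(1+\rho)\bar r_0Q$, such a number is found with probability $1-\varepsilon$ from $\mathrm{poly}(\rho/\varepsilon)$ samples. Failure adds only $O(\varepsilon)$ to the normalized errors and does not affect safety.

Remove zero rows, and scale the others so that $\max_i|a_{i,\ell}|=1$. Rows with $b_\ell>Q$ are redundant, and feasibility gives $b_\ell\ge-Q$. Thus

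$$f_\ell(z)\triangleq\Big(\sum\nolimits_ia_{i,\ell}z_i-b_\ell\Big)\Big/Q\in[-2,2].$$

Put $f_0\equiv0$ and $\Gamma\triangleq2/\varepsilon$.

*Fixed multipliers.* For a probability vector $\lambda$ on the rows, including row $0$, consider maximizing over block plans

$$\mathbb E\Big[\widetilde{\mathrm{Rev}}/W-\Gamma\sum\nolimits_\ell\lambda_\ell f_\ell(\tilde z)-C_0(1+\Gamma)\,\mathrm{Pen}\Big].\tag{9}$$

Up to scaling and an additive constant, this is a population problem with horizon $T+1$:

- The scenario includes the rounding and thinning outcomes, and can be simulated from the demand simulator.
- Product $i$ is an agent of weight $q_i/(2Q)$. Its action is a number of blocks in $\{0,\dots,2m\}$, reduced if necessary to the largest permitted number.
- It is hit in its active demand periods and in period $T+1$. There are at most $H_0+1$ hits, and the record and history determine $\tilde S_{i,t}$.
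- For $t\le T$, its feature is $(\tilde S_{i,t-1},\tilde x_{i,t})/(2q_i)$ if $i\ge1$, and $(\tilde S_{0,t-1}+\tilde x_{0,t},0)/(2Q)$ if $i=0$. In period $T+1$, the features are $(\tilde z_i,0)/(2q_i)$ and $(-\tilde S_{0,T},0)/(2Q)$.

The quantity $o_t$ is a $(4/\delta)$-Lipschitz function of the load, and the last term of Pen is $4$-Lipschitz. By (8), dividing (9) by a constant depending only on $\varepsilon$ and $\delta$ gives $\mathbb E\sum_t\nu_t\le1$. We may take $\bar U=O_{\varepsilon,\delta}(\rho)$.

Apply Proposition 1(a) to an optimal safe policy, which has $\mathbb E[f_\ell(z)]\le0$ for every $\ell$. It shows that the optimum of (9) is at least $(V^*+wQ)/W-O(\Gamma\delta)$. Theorem 1 gives a plan within $\varepsilon/4$ of this optimum. Take $\delta$ to be a small enough constant times $\varepsilon^2$. Proposition 1(b) then gives a safe policy $\Pi_\lambda$ with

$$\mathbb E\Big[\mathrm{Rev}/W-\Gamma\sum\nolimits_\ell\lambda_\ell f_\ell(z)\Big]\ge(V^*+wQ)/W-\varepsilon/2.\tag{10}$$

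*Choosing the multipliers.* Before the horizon, run Hedge [Freund and Schapire, 1997] for $n$ rounds. In round $j$, simulate one horizon of $\Pi_{\lambda^j}$ and give Hedge the gains $f_\ell(z^j)$. Its regret bound gives, on every path,

$$\max_\ell\frac1n\sum_jf_\ell(z^j)\le\frac1n\sum_j\sum_\ell\lambda^j_\ell f_\ell(z^j)+O\Big(\sqrt{\log(L+2)/n}\Big).$$

Choose $n=O(\varepsilon^{-4}\log(L+2))$ so that the last term is at most $\varepsilon/(2\Gamma)$. On the real horizon, run $\Pi_{\lambda^j}$ afresh for a uniformly random $j$. Taking expectations and using (10), this policy satisfies

$$\mathbb E[\mathrm{Rev}]/W-\Gamma\max_\ell\mathbb E[f_\ell(z)]\ge(V^*+wQ)/W-\varepsilon.$$

The maximum is nonnegative because $f_0=0$, which gives the profit bound. Since $\mathbb E[\mathrm{Rev}]\le W$ and $V^*+wQ\ge0$, the maximum is also at most $(1+\varepsilon)/\Gamma\le\varepsilon$. □

**Corollary 1 (Multiplicative guarantee).** *Without composition constraints, there is a safe policy with a running time of the same form such that*

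$$\mathbb E[\mathrm{Profit}]+wQ\ge(1-\varepsilon)(V^*+wQ).$$

*In particular, it earns $1-\varepsilon$ of $V^*$ when $w=0$.*

*Proof.* Let $\bar B=\min\{Q,TY\}$ and $R=W-\bar r_0Q$. Using one channel alone shows that $V^*+wQ\ge\max\{R,\bar r_0\bar B\}$. If $\bar B\ge\varepsilon Q$, then $W\le2(V^*+wQ)/\varepsilon$, and we apply Theorem 2 with accuracy $\varepsilon^2/2$.

Otherwise, reserve $\bar B$ uniformly random units for bags and display the rest greedily. A product with $k$ reserved units sells at least $(1-k/q_i)\chi_i$. The expected revenue is thus at least $(1-\varepsilon)R+\bar r_0\bar B$, while no policy earns more than $R+\bar r_0\bar B$. □

**Remark 1 (Exact composition).** Suppose a known safe policy, such as a static reservation, meets each row of (1) with slack $\zeta Q\max_i|a_{i,\ell}|$. Using it with probability $\varepsilon/(\varepsilon+\zeta)$ makes (1) hold exactly. The additional loss is at most $(\varepsilon/\zeta)W$.

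**Remark 2 (The price ratio).** Polynomial dependence on $\rho$ is necessary. Take one unit, one period, $s=1$, and $w=0$, with demand probability either $0$ or $2/\rho$. An algorithm making $o(\rho)$ simulator calls accepts the bag with almost the same probability $p$ in both cases. Its worse ratio is $\min\{p,1-p/2\}+o(1)\le2/3+o(1)$.

## 5. Value of Deferred Assignment

An immediate-assignment policy dedicates a unit to each bag when it accepts the bag. Both FLLZ policies have this form. No policy in this class can match Theorem 2.

**Example 1 (A late signal).** Take $N\ge2$ products with $q$ units each and nonbinding display caps. Let $Y=s=1$, $w=\kappa$, $T=(N-1)q+2$, and $r_i=r\triangleq N(1+\kappa)-\kappa$. One uniformly random product has demand $1$ in period $T-1$ and demand $q$ in period $T$. All other demands are zero.

Each product has expected regular-only profit $q$, so the FLLZ profitability assumption holds. A safe policy accepts a bag in each of the first $T-2$ periods and displays nothing until period $T$. It then displays only the demanded product, and earns $(N-1+r)q$.

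Under immediate assignment, the units assigned through period $T-1$ are chosen independently of the demanded product and earn $1$ each. Any other unit, if left out of the bags, earns at most $r/N-\kappa(1-1/N)=1$ in expectation. The last bag adds at most $1+\kappa$. The expected profit is therefore at most $Nq+1+\kappa$.

Here $W\le4Nq$. As $q\to\infty$, the policy of Theorem 2 beats every immediate-assignment policy by a factor of at least

$$2+\kappa-\frac{1+\kappa}{N}-4\varepsilon-o(1).\qquad\square$$

## 6. Conclusion and Future Directions

The factor $1/(2+\kappa)$ measures the cost of not knowing demand. Against the best safe online policy, the loss can be made arbitrarily small in polynomial time, in the sense of Theorem 2 and Corollary 1. The reason is that, after thinning, the store is accurately represented by its large products and a constant-size sample of the rest.

Three questions remain. First, can the sample size be made polynomial in $1/\varepsilon$? Second, can composition constraints be met exactly when no policy has slack? Third, is there a multiplicative scheme for net profit when the optimal profit is negligible compared with $wQ$?

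## References

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67(2), 2003.

E. Anand, I. Karmarkar, and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. arXiv:2412.00661, 2024.

E. Anand, R. Hoffmann, S. Liaw, and A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, 2026.

D. B. Brown and J. Zhang. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research*, 70(5):3015–3033, 2022.

S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

Y. Chen. *Efficient Algorithms for High-Dimensional Data-Driven Sequential Decision-Making*. PhD thesis, Cornell University, 2021.

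Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

Y. Feng, C. S. Lee, G. Lyu, and H. Zheng. Selling surplus foods through surprise bags: Online inventory routing across dual channels. Manuscript.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: From Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.

M. Motte and H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. arXiv:1912.07883, 2019.

C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261, 2021.

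P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

## EC.1. Further Related Work

**Online benchmarks under general correlations.** Papadimitriou et al. [2021] study approximation of the optimal online policy for matching. The closest algorithmic work to ours is Cetin et al. [2025], which obtains additive error $\varepsilon T$ for normalized packing problems, including revenue management with flexible products. There, each option's resource use is revealed before the decision. Their number of simulations per decision is independent of $T$, whereas ours is polynomial in $T$. Our error does not grow with $T$, and we allow large displays whose sales are unknown when they are chosen. Lemma 1 follows the idea of bounded-depth nested simulation in Chen and Goldberg [2018].

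**Large populations.** Brown and Zhang [2022] give asymptotically optimal policies for projects that share a resource and a finite Markov signal. Motte and Pham [2019] and Mekkaoui and Pham [2026] study mean-field limits with common noise. Anand et al. [2024, 2026] subsample agents in Markov models. Theorem 1 allows an arbitrary information process, unrelated data for each agent, and heavy agents. In exchange, it requires boundedly many exogenous hits.

**Regularity.** Section EC.2 borrows partition refinement from Frieze and Kannan [1999], and the entropy potential from correlation rounding [Raghavendra and Tan, 2012]. The new step is to run the refinement along a filtration. Boundedly many refinements then serve agents who are hit at unboundedly many different times.

## EC.2. Proof of Lemma 2

We use two standard facts [Shalev-Shwartz and Ben-David, 2014, Chapter 26]. Let $\sigma$ be uniform on $\{\pm1\}^K$.

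- *Symmetrization.* For an i.i.d. sample $\theta$ and a class of functions $f$, the expected supremum of the sample mean minus the true mean is at most $2\,\mathbb E\sup_f\frac1K\sum_a\sigma_af(\theta_a)$.
- *Massart's lemma.* For any $n$ vectors $F\in[-C,C]^K$, we have $\mathbb E\max_F\frac1K\sum_a\sigma_aF_a\le C\sqrt{2\ln n/K}$.

### EC.2.1. Normalization and Recursion

Let $\vartheta=1+\sum_t\nu_t$. Reweight the scenario law by $\vartheta/\mathbb E[\vartheta]$, and divide $U_j$ and $\nu_t$ by $\vartheta$. This divides every $g_j(\mu)$ by $\mathbb E[\vartheta]\le2$. We may therefore assume that $\sum_t\nu_t\le1$ surely.

Append $H+1$ periods with $\nu_t=0$, and add hits in them that $U_j$ ignores. After renaming $H$ and $T$, each agent has exactly $H$ hits, the last in period $T$.

The sampling error of $g_j(0)$ has mean zero. By symmetrization, it suffices to bound, for each fixed $\theta$,

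$$\mathbb E_\sigma\frac1K\sum\nolimits_a\sigma_a\big(g_a(\mu^\sigma)-g_a(0)\big).\tag{EC.1}$$

Here $a$ abbreviates $\theta_a$, and $\mu^\sigma$ is an arbitrary price array for each $\sigma$. The signs are independent of $\omega$ and are held fixed in conditional expectations over the scenario.

Let $\tau_{a,k}$ be the hit times of agent $a$. Let $e_{a,k}(y)$ be its continuation value in (3) at prices $\mu^\sigma$, minus its continuation value at prices $0$. Then $e_{a,H}=0$. For $k<H$, put $I_{a,t}=\mathbf 1\{\tau_{a,k}<t\le\tau_{a,k+1}\}$. Subtracting the two recursions gives

$$\begin{aligned}e_{a,k}(y)&=\mathbb E\Big[\sum\nolimits_tI_{a,t}\,\Phi_{a,t,y}\big(\tilde G_{a,t}(y,\cdot)\big)\ \Big|\ \mathcal F_{\tau_{a,k}}\Big],\\ \tilde G_{a,t}(y,x)&=\mathbb E_{t-1}\big[\mathbf 1\{\tau_{a,k+1}=t\}\,e_{a,k+1}(yx)-\nu_t\langle\mu^\sigma_t,\phi_{a,t}(y,x)\rangle\big].\end{aligned}\tag{EC.2}$$

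Here $\Phi(G)=\max_x(G^0(x)+G(x))-\max_xG^0(x)$, where $G^0$ is the zero-price version of $G_t(y,\cdot)$. Thus $\Phi_{a,t,y}$ is $\mathcal F_{t-1}$-measurable, does not depend on $\sigma$, vanishes at $0$, and is $1$-Lipschitz in the maximum norm.

### EC.2.2. A Common Statistic

Call a family $f_{a,y}(\sigma,\omega)$ *$(n,C)$-simple* if

$$f_{a,y}(\sigma,\omega)=\mathbb E_\xi\big[F_{a,y}\big(\omega,\xi,Z(\sigma,\omega,\xi)\big)\big].$$

Here $|F_{a,y}|\le C$, and $Z$ takes values in $[n]$. The law of the auxiliary variable $\xi$ may depend on $\omega$ but not on $\sigma$. Both $\xi$ and $Z$ are common to all $a$ and $y$.

**Lemma EC.1.** *For every $k\in\{0,\dots,H\}$ and $\gamma>0$, there is an $(n,C)$-simple family, with $n,C$ depending only on $\gamma,k,A,H,D$, such that*

$$\frac1K\sum_a\sum_{y\in[A]^k}\mathbb E\,\big|e_{a,k}(y)-\mathbb E[f_{a,y}\mid\mathcal F_{\tau_{a,k}}]\big|\le\gamma.$$

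*Proof.* For $k=H$, take $f=0$. For $k<H$, start from an $(n,C)$-simple family $f$ for level $k+1$ with error $\gamma/4$. We make four approximations in (EC.2). Each costs at most $\gamma/4$ in the displayed norm, using the Lipschitz property of $\Phi$.

*Step 1: Substitute and split.* Replace $e_{a,k+1}(yx)$ by $\mathbb E[f_{a,yx}\mid\mathcal F_{\tau_{a,k+1}}]$. The events $\{\tau_{a,k+1}=t\}$ are disjoint, so this costs at most $\gamma/4$. By the tower property, we may then write $f_{a,yx}$ itself inside $\tilde G$.

Choose $\beta\in(0,1)$ with $A^{k+1}C\sqrt{2\beta\ln n}\le\gamma/4$. Call period $t$ *crowded* if more than $\beta K$ agents have $\tau_{a,k+1}=t$. Define

$$\mathcal E_{a,t}=\{\tau_{a,k+1}=t,\ t\text{ not crowded}\},\qquad p_{a,t}=\Pr[\mathcal E_{a,t}\mid\mathcal F_{t-1}],$$

$$u_{a,t}(y')=\mathbb E[f_{a,y'}\mid\mathcal F_{t-1},\mathcal E_{a,t}],\qquad\lambda_t=\nu_t+\mathbf 1\{t\text{ crowded}\},\qquad\bar\lambda_t=\mathbb E_{t-1}\lambda_t.$$

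Undefined quantities are set to zero. At most $1/\beta$ periods are crowded, so $\sum_t\lambda_t\le2/\beta$. The substituted $\tilde G_{a,t}(y,x)$ equals

$$p_{a,t}\,u_{a,t}(yx)+\bar\lambda_t\,\psi_{a,t}(y,x).$$

To define $\psi$, draw $(\omega,\xi)$ from its conditional law given $\mathcal F_{t-1}$, reweighted by $\lambda_t/\bar\lambda_t$. Independently draw $\upsilon$ uniformly from $[-1,1]^D$. The vector $\varsigma=\operatorname{sign}(\mu^\sigma_t(\omega)-\upsilon)\in\{\pm1\}^D$ has conditional mean $\mu_t^\sigma(\omega)$. Then $\psi_{a,t}(y,x)$ is the mean of

$$\frac{\mathbf 1\{\tau_{a,k+1}=t,\ t\text{ crowded}\}\,F_{a,yx}(\omega,\xi,Z)-\nu_t\langle\varsigma,\phi_{a,t}(y,x)\rangle}{\lambda_t}.\tag{EC.3}$$

This expression is bounded by $C+D$ and depends on $\sigma$ only through $(Z,\varsigma)$.

*Step 2: Approximate $u$ by a partition.* We build partitions $\mathcal P_t$ of $\{\pm1\}^K$, starting from the trivial partition. Put $\bar u_{a,t}=\mathbb E_\sigma[u_{a,t}\mid\mathcal P_{t-1}]$.

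After period $t$, use a fresh coin to select at most one agent. Each $a$ for which $\mathcal E_{a,t}$ holds is selected with probability $1/(\beta K)$. These probabilities sum to at most one. If $a$ is selected, refine $\mathcal P_{t-1}$ by the signs of $u_{a,t}(y')-\bar u_{a,t}(y')$ for all $y'\in[A]^{k+1}$, treating zero as positive. Otherwise leave the partition unchanged. Each agent has only one $(k+1)$-th hit, so the expected number of selections is at most $1/\beta$.

Fix $\omega$, $\xi$, and the coins. Let $\mathsf H_t$ be the conditional entropy of $Z(\sigma,\omega,\xi)$ given the cell of $\sigma$ in $\mathcal P_t$. It is nonincreasing in $t$ and lies in $[0,\ln n]$.

Now fix $y'$, and condition on $\mathcal F_{t-1}$, the earlier coins, and the selection of $a$ in period $t$. This determines $\mathcal P_t$. It also gives $(\omega,\xi)$ its conditional law given $\mathcal F_{t-1}$ and $\mathcal E_{a,t}$, which is the law defining $u_{a,t}$. Write $\mathbb E'$ for expectation under this law, and $F(Z)$ for $F_{a,y'}(\omega,\xi,Z)$. The sign of $u-\bar u$ is constant on cells of $\mathcal P_t$. Therefore

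$$\begin{aligned}\mathbb E_\sigma|u-\bar u|&=\mathbb E'\,\mathbb E_\sigma\Big[\operatorname{sign}(u-\bar u)\big(\mathbb E_\sigma[F(Z)\mid\mathcal P_t]-\mathbb E_\sigma[F(Z)\mid\mathcal P_{t-1}]\big)\Big]\\&\le C\,\mathbb E'\sqrt{2(\mathsf H_{t-1}-\mathsf H_t)},\end{aligned}$$

by Pinsker's and Jensen's inequalities.

Given the past, agent $a$ is selected in period $t$ with probability $p_{a,t}/(\beta K)$. Summing and applying the Cauchy–Schwarz inequality gives

$$\begin{aligned}\frac1K\sum_{a,t}\mathbb E\big[p_{a,t}|u_{a,t}(y')-\bar u_{a,t}(y')|\big]&\le\beta C\,\mathbb E\sum_{t\text{ with a selection}}\sqrt{2(\mathsf H_{t-1}-\mathsf H_t)}\\&\le\beta C\sqrt{2\ln n/\beta}.\end{aligned}$$

By the choice of $\beta$, replacing $u$ by $\bar u$ for all $y'$ costs at most $\gamma/4$.

*Step 3: Approximate $\psi$ by samples.* For each $t$, draw $n'$ independent triples $(\omega,\xi,\upsilon)$ from the law used in (EC.3). This law depends on neither $a$ nor $\sigma$. Replace $\psi$ by the sample mean $\hat\psi$. The cost is at most $(2/\beta)A^{k+1}(C+D)/\sqrt{n'}$. Choose $n'$ to make this at most $\gamma/4$.

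*Step 4: Assemble the new family.* Suppressing some indices, write

$$\Phi(p\bar u+\bar\lambda\hat\psi)=p\,\Theta_t+\bar\lambda\,\Theta'_t,\qquad\Theta_t=\frac{\Phi(p\bar u)}{p},\qquad\Theta'_t=\frac{\Phi(p\bar u+\bar\lambda\hat\psi)-\Phi(p\bar u)}{\bar\lambda}.$$

Then $|\Theta_t|\le C$ and $|\Theta'_t|\le C+D$. For fixed $\sigma$, both are functions of $\mathcal F_{t-1}$, the earlier coins, and the period-$t$ samples. Given $\mathcal F_{t-1}$, they are independent of the rest of the scenario. Also, $I_{a,t}$ is $\mathcal F_{t-1}$-measurable and vanishes unless $\tau_{a,k}<t$.

We may thus replace $p_{a,t}$ by $\mathbf 1_{\mathcal E_{a,t}}$ and $\bar\lambda_t$ by $\lambda_t$ as the multipliers of $\Theta_t$ and $\Theta'_t$. This does not change the conditional expectation given $\mathcal F_{\tau_{a,k}}$, which now also averages over coins and samples.

Given $\omega$, draw a period $t^*$ that equals $t$ with probability $\beta\lambda_t/2$ and is absent with the remaining probability. Define

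$$F'_{a,y}=\sum\nolimits_t\mathbf 1_{\mathcal E_{a,t}}\Theta_t+\frac2\beta\,I_{a,t^*}\Theta'_{t^*},$$

omitting the last term when $t^*$ is absent. Its conditional expectation given $\mathcal F_{\tau_{a,k}}$ is our current approximation of $e_{a,k}(y)$. The sum has at most one nonzero term, so $|F'|\le C'\triangleq C+2(C+D)/\beta$.

Take the coins, the samples, and $t^*$ as the new auxiliary variable. Then $F'$ depends on $\sigma$ only through its cell in $\mathcal P_T$ and the values of $(Z,\varsigma)$ on the $n'$ samples for period $t^*$.

Finally, set $F'=0$ when there are more than $R$ selections. By Markov's inequality, this costs at most $A^kC'/(\beta R)$, which is at most $\gamma/4$ for large $R$. The new statistic then needs at most $2^{A^{k+1}R}(2^Dn)^{n'}$ values. None of the constants depends on $K$ or $T$. □

*Completion of the proof of Lemma 2.* Apply Lemma EC.1 with $k=0$. Since $g_a(\mu^\sigma)-g_a(0)=\mathbb E_\omega[e_{a,0}]$, expression (EC.1) is at most

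$$\gamma+\mathbb E_{\omega,\xi}\,\mathbb E_\sigma\max_{z\in[n]}\frac1K\sum_a\sigma_aF_a(\omega,\xi,z)\le\gamma+C\sqrt{2\ln n/K}.$$

Take $\gamma=\varepsilon/8$, and then $K$ large enough to make the last term at most $\varepsilon/8$. Normalization and symmetrization each cost a factor two. □

## EC.3. Proof of Proposition 1

All constants in $O(\cdot)$ are absolute. Note that $\Delta_i-1\le q_i/m$ and $4/m\le\delta/2$.

### EC.3.1. Rounding Errors

Consider online exposures in $\Delta_i\mathbb N$ that satisfy (7), and call $\min\{\tilde x_{i,t},d_{i,t}\}$ the *nominal sale*. Let $E_{i,t}$ be cumulative virtual sales minus cumulative nominal sales, summed over any set of periods chosen predictably.

The function $\min\{\tilde x_{i,t},\cdot\}$ is affine between adjacent multiples of $\Delta_i$. Hence, conditional on the entire real scenario, $E_{i,t}$ is a martingale. Its increments are at most $q_i/m$ in absolute value. Their absolute values sum in expectation to at most twice the expected virtual sales, and so to at most $2(1+\delta)q_i$. Doob's $L^2$ inequality gives $\mathbb E\max_t|E_{i,t}|\le4q_i/\sqrt m$. Therefore, conditional on the real scenario,

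$$\Pr\big[\max\nolimits_t|E_{i,t}|>\delta q_i/2\big]\le8\delta.\tag{EC.4}$$

### EC.3.2. From a Safe Policy to a Plan

**Before thinning.** First allow exposures in all periods. Run the safe policy in the background, and include its random seeds in the conditioning of (EC.4). Let $\hat S_{i,t}$ denote cumulative nominal sales.

Round $x_{i,t}$ up to a multiple of $\Delta_i$ if $\hat S_{i,t-1}-S_{i,t-1}\le\Delta_i-1$, and round it down otherwise. By induction,

$$0\le\hat S_{i,t}-S_{i,t}\le2(\Delta_i-1).$$

Stop exposing product $i$ permanently once $|E_{i,t}|>\delta q_i/2$. The upper bound above persists after stopping. Thus, at all times,

$$\tilde S_{i,t}\le S_{i,t}+\delta q_i/2+3q_i/m,\qquad\tilde x_{i,t}\le x_{i,t}+q_i/m.$$

These inequalities imply (7). Together with (2), they also give $O_t\le(1+2\delta)Q$, so $o_t=0$.

Virtual and nominal sales have equal expectations. By (EC.4),

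$$\mathbb E[\tilde S_{i,T}]\ge(1-8\delta)\,\mathbb E[S_{i,T}],\qquad\mathbb E|\tilde S_{0,T}-B_T|=O(\delta Q).$$

Let $\tilde z_i$ be the largest multiple of $\Delta_i$ not exceeding $\min\{z_i,(q_i-\tilde S_{i,T})^+\}$. Then $\|\tilde z-z\|_1\le2\delta Q$. This proves the three bounds of (a) before thinning.

**Thinning.** Mark the quantities just constructed with primes. In an active period, the thinned plan exposes

$$\tilde x_{i,t}=\tilde x'_{i,t}+\big(\tilde S'_{i,t-1}-\tilde S_{i,t-1}\big).$$

The term in parentheses is the *backlog*. In an active period, both plans raise their cumulative sales by $\tilde d_{i,t}$, capped at the common limit $\tilde S'_{i,t-1}+\tilde x'_{i,t}$. Hence the backlog stays nonnegative and does not increase in active periods.

The thinned plan satisfies (7) and $O_t\le O'_t$, and it can keep the same $\tilde z$. Since $c_i\ge\max\{\bar r_i/W,1/Q\}$, it remains to show that

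$$\sum\nolimits_ic_i\,\mathbb E\big[\tilde S'_{i,T}-\tilde S_{i,T}\big]=O(\delta).\tag{EC.5}$$

Fix a product $i$. Condition on everything before the decision whether to keep period $t$. Let $p_t$ be the probability that $t$ is a demand period, and $h_t$ the probability that it is late given that it is a demand period. Let $k_t$ be the probability that it is kept. The keep decision is conditionally independent of current and future rounded demand, and

$$1-(1-h_t)^{J_0}\ \le\ k_t\ \le\ J_0h_t+\Pr\big[\mathrm{Bin}(\lceil T\rho\rceil,p_t)<J_0\big].$$

We use the elementary inequalities $1-(1-h)^J\ge Jh(1-h)^J$ and $p\Pr[\mathrm{Bin}(n,p)<J]\le J/(n+1)$. They yield

$$(1-k_t)h_t\le k_t/J_0,\qquad p_tk_t\le J_0p_th_t+J_0/(T\rho).\tag{EC.6}$$

The expected number of late periods is at most $2m\pi_i$. By (EC.6) and Markov's inequality, the probability that more than $H_0$ demand periods are kept is at most

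$$(2mJ_0\pi_i+J_0/\rho)/H_0.\tag{EC.7}$$

Suppose this does not happen, but the final backlog is positive. Let $t_0$ be the last discarded period in which the unthinned plan sells. The backlog is nonincreasing after $t_0$, and hence stays positive. Every later kept demand period therefore sells at least one block. The thinned plan sells fewer than $2m$ blocks, so there are fewer than $2m$ such periods.

It follows that some discarded demand period $t\ge t_0$ is late. Indeed, either $t_0$ is late, or there are $2m$ late periods after it and they are not all kept.

The unthinned plan sells in at most $2m$ periods $t_1<t_2<\cdots$, and $t_0$ is one of them. For each $j\le2m$, let $I_{j,t}$ indicate the following: if $t$ is a demand period, then $t_j\le t$ and fewer than $2m$ kept demand periods lie in $[t_j,t)$. This indicator is known before the keep decision, because the unthinned plan sells in a demand period exactly when its exposure is positive.

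By (EC.6), the event under consideration has probability at most

$$\sum_j\mathbb E\sum_tI_{j,t}\,p_th_t(1-k_t)\le\frac1{J_0}\sum_j\mathbb E\sum_tI_{j,t}\,p_tk_t\le\frac{4m^2\pi_i}{J_0}.\tag{EC.8}$$

For the last step, each inner expectation counts kept demand periods with $I_{j,t}=1$. There are at most $2m$ of them, and none if $i$ has no demand period.

The backlog is at most $2q_i$. Combining (EC.7), (EC.8), and (8), the left side of (EC.5) is at most

$$\frac{24m^3}{J_0}+\frac{12m^2J_0+8J_0}{H_0}=O(\delta).$$

This proves (a).

### EC.3.3. From a Plan to a Safe Policy

**The policy.** Run the plan in the background. Call period $t$ *open* if $o_t<1$, that is, if $O_t<(1+3\delta)Q$. Product $i$ *runs* in every open period until it halts. Let $\hat S_{i,t}$, $\tilde S^{\mathrm{run}}_{i,t}$, and $E_{i,t}$ be its nominal sales, virtual sales, and rounding error, summed over the periods in which it runs. It halts permanently once $|E_{i,t}|>\delta q_i/2$. Thus $|E_{i,t}|\le\delta q_i$ at all times.

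A running product $i\ge1$ displays $\min\{\tilde x_{i,t},X_{i,t},q_i-S_{i,t-1}\}$, and the other products display nothing. Hence $S_{i,t}=\min\{q_i,\hat S_{i,t}\}$. Bags are accepted so that

$$B_t=\big(\hat S_{0,t}-\lfloor5\delta Q\rfloor\big)^+.$$

This number is known before period $t$ and increases by at most $Y$.

**Safety.** If $B_t=0$, the inventory limits imply (2). If $B_t>0$ and the period is open, the left side of (2) plus $\lfloor5\delta Q\rfloor$ is an integer that is at most $O_t+2\delta Q<Q+5\delta Q$. So (2) holds again. In a closed period, nothing is offered, and (2) follows from its validity in the preceding period.

**Revenue.** Virtual sales in closed periods, weighted by $c_i$, total at most $2\sum_t\hat\nu_to_t\le2\,\mathrm{Pen}$.

Conditional on the real scenario, product $i$ halts with probability at most $8\delta$ by (EC.4). Later roundings are independent of the past. Its expected virtual sales after halting are therefore at most $\min\{(1+\delta)q_i,\sum_td_{i,t}\}\le2\chi_i$. By (8),

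$$\sum\nolimits_ic_i\,\mathbb E\big[\tilde S_{i,T}-\tilde S^{\mathrm{run}}_{i,T}\big]\le2\,\mathbb E[\mathrm{Pen}]+48\delta.\tag{EC.9}$$

Moreover, $\mathbb E[\hat S_{i,T}]=\mathbb E[\tilde S^{\mathrm{run}}_{i,T}]$. For $i\ge1$, the difference $\hat S_{i,T}-S_{i,T}$ is at most $2\delta q_i$. It is nonzero only when $\chi_i=q_i$, so it is at most $2\delta\chi_i$. Finally, $\hat S_{0,T}-B_T\le5\delta Q$. These bounds and (EC.9) give the revenue claim.

**Composition.** The same bounds, with $|E_{i,T}|\le\delta q_i$, give

$$\mathbb E\sum\nolimits_{i\ge0}|S_{i,T}-\tilde S_{i,T}|=O(\delta+\mathbb E[\mathrm{Pen}])\,Q.$$

At closing, reduce each $\tilde z_i$ to at most $q_i-S_{i,T}$. Then add or remove available units until the total is $B_T$. Safety makes this possible. Since $\tilde z_i\le(q_i-\tilde S_{i,T})^+$, the resulting allocation satisfies

$$\|z-\tilde z\|_1\le2\sum\nolimits_{i\ge0}|S_{i,T}-\tilde S_{i,T}|+\Big|\sum\nolimits_{i\ge1}\tilde z_i-\tilde S_{0,T}\Big|.$$

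The last term is at most $Q\cdot\mathrm{Pen}$. Taking expectations proves (b). □
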